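\documentclass[11pt]{article}
\title{Unavoidable patterns and shift-invariant CNF-formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{obse}[theo]{Observation}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pf}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}
\maketitle

\begin{abstract}
A \emph{pattern of size $k$} prescribes letters of a $q$-letter alphabet at $k$ not necessarily consecutive positions. A family of patterns is \emph{unavoidable} if every two-sided infinite sequence contains a translate of one of them. The Local Lemma, in its counting form, gives a condition on the numbers $n_k$ of patterns of size $k$ under which a family can be avoided. We prove the converse up to an absolute constant $C$: for every $q\ge 2$ and every sequence $(n_k)$ violating the condition, some unavoidable family has at most $Cn_k$ patterns of each size $k$. The smallest unavoidable family of patterns of size $k$ has $\Theta(q^k/k^2)$ members, and there are unsatisfiable $k$-CNF formulas with $O(2^k/k)$ occurrences per variable that are invariant under a cyclic shift of the variables.
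\end{abstract}

\section{A converse of the Local Lemma for patterns}

Let $A$ be an alphabet with $q\ge 2$ letters. A \emph{pattern} $P$ of \emph{size} $|P|=k$ is a map from a $k$-element subset of $\Z$ to $A$. It \emph{occurs} in $x\in A^{\Z}$ at position $i$ if $x_{i+j}=P(j)$ for every $j$ in its domain. A sequence \emph{avoids} a family of patterns if no member occurs in it, and the family is \emph{unavoidable} if no sequence avoids it. All constants below, including those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute. In particular they do not depend on $q$.

\begin{theo}\label{theo:converse}
There is a constant $C$ with the following property. Let $q\ge2$ and let $n_1,n_2,\ldots$ be nonnegative integers such that no $\varepsilon\in(0,1)$ satisfies
\begin{equation}\label{eq:LLL}
\sum_{k\ge1} k\,n_k\,q^{-k}(1-\varepsilon)^{1-k}\le \varepsilon .
\end{equation}
Then there is a finite unavoidable family consisting of at most $Cn_k$ patterns of size $k$ for each $k\ge1$.
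\end{theo}

If \eqref{eq:LLL} does hold for some $\varepsilon$, then every family with at most $n_k$ patterns of each size $k$ can be avoided. This is Rosenfeld's form \cite{Ros} of the criteria that Aubrun, Barbieri and Thomass\'e \cite{ABT} and Bernshteyn \cite{Bern} derived from the Local Lemma. Hence the criterion is optimal up to the factor $C$ for every distribution of pattern sizes. It is valid on every countable group, and Theorem \ref{theo:converse} carries over to every group that contains a copy of $\Z$.

For words, that is, for patterns whose domain is an interval, the situation is different. Miller \cite{Mil} showed that the factor $k$ in \eqref{eq:LLL} can then be omitted. Sch\"utzenberger \cite{Sch} and Mykkeltveit \cite{Myk} showed that the smallest unavoidable set of words of length $k$ has about $q^k/k$ members. Patterns with gaps are also known as partial words \cite{BS}. Our second result determines how much the gaps help. The \emph{span} of a pattern is the number of positions in the smallest interval containing its domain.

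\begin{theo}\label{theo:span}
For all $q\ge2$ and $w\ge k\ge1$, the smallest unavoidable family of patterns of size $k$ and span at most $w$ has $\Theta\big(q^k/\min(w,k^2)\big)$ members.
\end{theo}

Recall that in a $(k,s)$-CNF all clauses have $k$ distinct variables and no variable appears in more than $s$ clauses.

\begin{coro}\label{coro:cnf}
For every $k\ge1$ and every $n\ge k^2$ there is an unsatisfiable $(k,O(2^k/k))$-CNF on the variables $x_0,\ldots,x_{n-1}$ that is invariant under the shift $x_i\mapsto x_{i+1 \bmod n}$.
\end{coro}

By the bound of Kratochv\'{\i}l, Savick\'y and Tuza \cite{KST}, more than $\frac{2^k}{ek}$ occurrences are needed even without symmetry. Gebauer \cite{Geb} constructed unsatisfiable formulas with $O(2^k/k)$ occurrences, removing a factor $\log k$ from a result of Hoory and Szeider \cite{HS}. Gebauer, Szab\'o and Tardos \cite{GST} then found the optimal constant $2/e$. Both constructions are based on rooted binary trees, whose variables play very different roles. For shift-invariant formulas, the unavoidable sets of words only give $O(2^k)$ occurrences. Corollary \ref{coro:cnf} shows that the symmetry costs at most a constant factor. Our constants are large, and we do not determine the best ones.

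Slightly above the Local Lemma bound one can in fact define any proper subshift of finite type. By a \emph{subshift of finite type} we mean the set of all $x\in A^{\Z^d}$ that avoid a given finite family of patterns with domains in $\Z^d$.

\begin{coro}\label{coro:sft}
Let $X\neq A^{\Z^d}$ be a subshift of finite type. If $k$ is sufficiently large in terms of $X$, then $X$ can be defined by $O(q^k/k^2)$ forbidden patterns of size $k$.
\end{coro}

The proof is effective. So Berger's theorem \cite{Berg} implies that on $\Z^2$ avoidability is undecidable for families of $O(q^k/k^2)$ patterns of size $k$, when $q$ and $k$ are part of the input. For a constant factor fewer patterns the answer is always yes.

The earlier work closest to our construction comes from cryptography. Dinur, Keller and Klein \cite{DKK} used iterated versions of Pollard's kangaroo walk \cite{Pol} to select a position in a random string with $k$ queries, in such a way that starting one position further changes the selection with probability $O(1/k^2)$. Boyle et al.\ \cite{BDG} treated binary strings with a polylogarithmic loss. No sequence can avoid such changes everywhere. Thus one can derive from these protocols the bound $O(q^k/k^2)$ for patterns of a single size when the alphabet is large in terms of $k$, and up to logarithmic factors when it is binary. We use a kangaroo walk too, but it reads only three letters per jump and searches for patterns of all sizes at once. Following pointers in order to read few bits also appears in \cite{BSW}. From \cite{HS,Geb} we take the idea of forbidding short configurations first, so that fewer long ones are needed to exclude what is left.

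\pf{Proof:}
The \emph{weight} of a finite family $\cP$ is $\|\cP\|=\sum_{P\in\cP}q^{-|P|}$. Families may have repeated members, and we allow the empty pattern $\emptyset$, which occurs everywhere. To \emph{split} a pattern means to replace it by its $q$ extensions to one new position. This changes neither the weight of a family nor the set of sequences avoiding it.

We say that a family $\cF$ \emph{completes} a family $\cM$ if, in every sequence avoiding $\cM$, some member of $\cF$ occurs at position $0$. By shifting the sequence we see that some member of $\cF$ then occurs at each position. All our constructions rest on the next lemma.

\begin{lemm}\label{lemm:key}
There is a positive integer $a_1$ such that the following holds. Let $t\ge1$ be an integer and let $n_1,\ldots,n_t$ be nonnegative integers with
\begin{equation}\label{eq:rate}
\frac1{200}\le t\sum_{k\le t}k\,n_k\,q^{-k}\le\frac1{100}.
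\end{equation}
Then there are families $\cM$ and $\cF$, with all domains in $[0,a_1t^2)$, such that
\begin{itemize}
\item $\cM$ consists of at most $n_k$ patterns of size $k$ for each $k=1,\ldots,t$,
\item the members of $\cF$ have size at most $a_1t$, and $\|\cF\|\le\frac18$,
\item $\cF$ completes $\cM$.
\end{itemize}
\end{lemm}

We postpone its proof and derive the theorems and corollaries from it. Suppose that the domains of $\cP$ lie in $[0,w)$ and those of $\cF$ lie in $[0,w')$. We write $\cP*\cF^r$ for the family obtained by placing, in all possible ways, one member of $\cP$ and $r$ members of $\cF$ side by side in consecutive intervals of lengths $w,w',\ldots,w'$. Its weight is $\|\cP\|\cdot\|\cF\|^r$. The definitions give the following at once.

\begin{obse}\label{obse:product}
Let $\cF$ complete $\cM$. If a sequence avoids $\cM$ and $\cP*\cF^r$, then it avoids $\cP$.
\end{obse}

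Applying Lemma \ref{lemm:key} on all dyadic scales yields unavoidable families of small weight.

\begin{lemm}\label{lemm:uniform}
There is a positive integer $a_2$ such that for every integer $m\ge1$ there is an unavoidable family $\cU_m$ with $\|\cU_m\|\le a_2/m^2$ whose members have size at most $m$ and domain in $[0,m^2)$.
\end{lemm}

\pf{Proof:}
If $m<16a_1$ we take $\cU_m=\{\emptyset\}$. Otherwise let $J\ge3$ be the largest integer with $2a_12^J\le m$. For $j\ge4$ apply Lemma \ref{lemm:key} with $t=2^j$, $n_t=\lfloor q^t/(100t^2)\rfloor$ and $n_k=0$ for $k<t$. Condition \eqref{eq:rate} holds because $q^t\ge100t^2$. Call the resulting families $\cM_j$ and $\cF_j$, and put $\cM_3=\{\emptyset\}$. Then $\|\cM_j\|\le64\cdot4^{-j}$ for all $j\ge3$. We set
\[
\cU_m=\cM_J\ \cup\ \bigcup_{j=3}^{J-1}\cM_j*\cF_{j+1}^{\,J-j}.
\]
By Observation \ref{obse:product}, a sequence avoiding $\cU_m$ would avoid $\cM_J,\cM_{J-1},\ldots,\cM_3$ in turn, which is impossible. The weight satisfies
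\[
\|\cU_m\|\le\sum_{j=3}^{J}64\cdot4^{-j}8^{-(J-j)}\le128\cdot4^{-J}=O(1/m^2).
\]
The patterns with index $j$ have size at most $2^j+(J-j)a_12^{j+1}\le2a_12^J\le m$. Their domains lie in an interval starting at $0$ of length $a_14^j+(J-j)a_14^{j+1}\le2a_14^J\le m^2$. $\Box$

\pf{Proof of Theorem \ref{theo:converse}:}
Put $\omega_k=n_kq^{-k}$. In this proof $K$ ranges over $1,2,4,\ldots$, and $\Omega(K)=\sum_{K\le k<2K}\omega_k$.

\begin{obse}\label{obse:budget}
Let $M$ be a positive integer. If the members of $\cP$ have size at most $K$ and $\|\cP\|\le M\,\Omega(K)$, then $\cP$ can be split into a family with at most $Mn_k$ patterns of size $k$ for each $k\in[K,2K)$, and no others.
\end{obse}

Indeed, for $k=K,\ldots,2K-1$ we split all remaining patterns until they have size $k$ and set aside $Mn_k$ of them, or all of them if there are fewer. Comparing weights shows that nothing remains at the end.

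Fix a constant $D\ge\max(32,2a_1)$ that is a power of $2$, and let $\delta=\frac1{128D}$. If $K^2\Omega(K)\ge\delta$ for some $K$, then $\|\cU_K\|\le128Da_2\,\Omega(K)$ and we are done by Observation \ref{obse:budget}. So we may assume that $\Omega(K)<\delta/K^2$ for all $K$. Summing over dyadic intervals gives
\begin{equation}\label{eq:tail}
\sum_{k\ge K}k\omega_k\le\frac{4\delta}{K}\qquad\text{for all }K.
\end{equation}
Let $s=\sum_kk\omega_k$. Then $s\le4\delta$, and $s>0$ because \eqref{eq:LLL} fails. Let $T$ be the power of $2$ with $\frac1{16}<sT\le\frac18$. We have $T>2D$, so $t=T/D$ is an integer and a power of $2$.

We first use the small patterns. By \eqref{eq:tail} we have $\sum_{k\ge t}k\omega_k\le\frac1{32T}<\frac s2$. Hence $\mu=t\sum_{k\le t}k\omega_k$ satisfies
\[
\frac1{32D}<\mu\le\frac1{8D}\le\frac1{256}.
\]
The integer $M=\lceil1/(200\mu)\rceil$ is therefore at most $D$, and $M\mu\in[\frac1{200},\frac1{100}]$. Let $\cM$ and $\cF$ be the families that Lemma \ref{lemm:key} gives for $Mn_1,\ldots,Mn_t$.

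Next we use that \eqref{eq:LLL} fails for $\varepsilon=\frac1{2T}$. For this value $(1-\varepsilon)^{1-k}\le e^{k/T}$, so the terms with $k<T$ contribute at most $es\le\frac e{8T}$. Thus
\[
\sum_{K\ge T}2K\,\Omega(K)\,e^{2K/T}\ \ge\ \sum_{k\ge T}k\omega_ke^{k/T}\ >\ \frac1{8T}\ =\ \sum_{K\ge T}\frac1{16K}.
\]
It follows that $\Omega(K)>e^{-2K/T}/(32K^2)$ for some $K\ge T$. Let $\cP=\cU_{K/2}*\cF^{K/T}$. Its members have size at most $K/2+a_1K/D\le K$. Since $8>e^2$,
\[
\|\cP\|\le\frac{4a_2}{K^2}\,8^{-K/T}\le128a_2\,\Omega(K).
\]
By Observation \ref{obse:product} the family $\cM\cup\cP$ is unavoidable. After splitting $\cP$ as in Observation \ref{obse:budget}, it has at most $(D+128a_2)n_k$ patterns of each size $k$. $\Box$

\pf{Proof of Theorem \ref{theo:span}:}
For the upper bound take $\cU_m$ with $m=\min(k,\lfloor\sqrt w\rfloor)$ and split its members inside $[0,w)$ until they have size $k$. This gives $q^k\|\cU_m\|\le4a_2q^k/\min(w,k^2)$ patterns.

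For the lower bound consider an unavoidable family of $N$ patterns of size $k$ and span at most $w$. A uniformly random sequence of period $w$ has on average $Nwq^{-k}$ occurrences per period, so $N\ge q^k/w$. Moreover, the criterion \eqref{eq:LLL} with $\varepsilon=\frac1{k+1}$ gives $N>\frac{q^k}{ek(k+1)}$.

For completeness we recall the proof of this criterion from \cite{Ros}. Let $\beta=q(1-\varepsilon)$. For finite $U\subset\Z$ let $g(U)$ count the elements of $A^U$ that contain no translate of a forbidden pattern. We claim that $g(U)\ge\beta\,g(U\setminus\{i\})$ for $i\in U$. At most $kn_k$ translates of size $k$ involve position $i$. By induction on $|U|$, each of them rules out at most $\beta^{1-k}g(U\setminus\{i\})$ of the $q\,g(U\setminus\{i\})$ extensions to position $i$. Now \eqref{eq:LLL} says that $q-\sum_kkn_k\beta^{1-k}\ge\beta$, which proves the claim. So $g(U)>0$ for all $U$, and by compactness the family can be avoided. $\Box$

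\pf{Proof of Corollary \ref{coro:cnf}:}
Take an unavoidable family of $N=O(2^k/k^2)$ binary patterns of size $k$ and span at most $k^2$. For each pattern and each $i$ modulo $n$, form the clause that forbids this pattern at position $i$. Every clause has $k$ distinct variables, and every variable appears in at most $kN$ clauses. A satisfying assignment would give a periodic sequence avoiding the family. $\Box$

\pf{Proof of Corollary \ref{coro:sft}:}
Suppose that the patterns defining $X$ fit in a cube of side $r_0$. Let $Q$ be a cube of side $r=\lfloor(k/2)^{1/d}\rfloor\ge r_0$. Call $z\in\Z^d$ \emph{good} for $x$ if none of these patterns occurs inside $z+Q$. For a random $x$ this has probability at most $(1-q^{-r_0^d})^{\lfloor r/r_0\rfloor^d}$, which is less than $\frac1{2dk^2}$ for large $k$.

We forbid two events. The first is that $z$ is good and one of its $2d$ neighbors is not. The second is that $z$ is not good and a member of $\cU_{\lfloor k/2\rfloor}$ occurs at $z$ along the first coordinate axis. Both are described by patterns of size at most $k$ and total weight $O(1/k^2)$, which we split to size $k$. Elements of $X$ avoid both events. Conversely, if $x$ avoids the second event then some $z$ is good. If it also avoids the first, then every $z$ is good and $x\in X$. $\Box$

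\medskip
We now turn to the construction of $\cM$ and $\cF$.

\pf{Proof of Lemma \ref{lemm:key}:}
Let $x\in A^{\Z}$ be uniformly random. We will choose $\cM$ so that a search which reads $O(t)$ letters of $x$ finds an occurrence of a member of $\cM$ with constant probability. The family $\cF$ will come from the unsuccessful runs. Each member of $\cM$ describes a path of jumps, and the search follows the same jumps. It is therefore carried to the end of every such path that it touches, and this gains the factor $k$ in \eqref{eq:rate}.

We group the positions into \emph{sites}. Site $z\in\Z$ has the \emph{tag} $x_{4z}$ and the \emph{triple} $(x_{4z+1},x_{4z+2},x_{4z+3})$. Fix a map $\chi\colon A\to\{0,1\}$ that takes the value $1$ on exactly $\lfloor q/2\rfloor$ letters, so that it is $1$ with probability $\rho\in[\frac13,\frac12]$. Let $L=\lfloor t^{1/4}\rfloor$, and let $B\in[t,2t)$ be an integer to be chosen. From site $z$ we jump to the site
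\[
z+B+\chi(x_{4z+1})+L\chi(x_{4z+2})+L^2\chi(x_{4z+3}).
\]
A jump has at most eight possible lengths, all between $t$ and $5t$. The \emph{path of $z$} consists of $z$ and all sites reached from it by repeated jumps. Its jumps are independent and identically distributed. Let $(S_r)_{r\ge0}$ and $(S'_r)_{r\ge0}$ be two independent random walks from $0$ with this jump distribution. We begin by choosing $B$ so that they rarely meet.

\begin{lemm}\label{lemm:walk}
There is a constant $G$ such that, for a suitable choice of $B$,
\[
\sum_{r,s=0}^{t}\Pr(S_r=S'_s)\le G.
\]
\end{lemm}

\pf{Proof:}
We have $S_r=rB+U+LV+L^2W$, where $U,V,W$ are independent binomial variables with parameters $r$ and $\rho$. For $r\ge1$ each of them takes any given value with probability $O(r^{-1/2})$. By unimodality, it lies in any given residue class modulo $L$ with probability $O(r^{-1/2}+1/L)$. A prescribed value of $S_r$ determines $U$ modulo $L$. Given $U$ it determines $V$ modulo $L$, and given both it determines $W$. So for every $B$ the terms with $r=s$ sum to at most
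\[
1+O\Big(\sum_{r=1}^tr^{-1/2}\big(r^{-1/2}+1/L\big)^2\Big)=O\big(1+\sqrt t/L^2\big)=O(1).
\]

For the other terms choose $B$ uniformly from $\{t,\ldots,2t-1\}$. The mean jump is $B+\nu$, where $\nu\ge0$ does not depend on $B$. The variable $\Delta=S'_s-S_r-(s-r)(B+\nu)$ does not depend on $B$ either. It has mean $0$ and variance at most $2t^2$. The event $S_r=S'_s$ says that $\Delta=(r-s)(B+\nu)$. If $r\ne s$, then for given $\Delta$ this holds for at most one $B$, and only if $|\Delta|\ge|r-s|t$. By Chebyshev's inequality its probability is at most $\frac2{t(r-s)^2}$. These bounds sum to $O(1)$, so some $B$ has the required property. $\Box$

\medskip
Fix such a $B$, and let $X_0=0,X_1,X_2,\ldots$ be the path of $0$. We call $z$ a \emph{source} of $y$ if the path of $z$ contains $y$. We show next that the sites on the path of $0$ have many sources.

\begin{lemm}\label{lemm:sources}
Let $1\le h\le t$ and $\tau\ge h$ be integers, and let $Z$ be the number of sources of $X_\tau$ in the interval $I=(X_\tau-ht,X_\tau]$. Then
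\begin{enumerate}
\item[(a)] $\E Z\ge h^2/(200G)$;
\item[(b)] $\E Z^2\le2h^4$;
\item[(c)] for $0\le b<h$ and any given sequence of $b$ triples, the probability that some path reaches $X_\tau$ by $b$ jumps from sites carrying exactly this sequence is at most $hq^{-3b}$.
\end{enumerate}
\end{lemm}

\pf{Proof:}
(a) Let $u=\lceil h/10\rceil$, $R=\{X_{\tau-i}:0\le i<u\}$ and $R'=\{S'_j:0\le j<u\}$, where $S'$ is independent of the path of $0$. Expose the triples of $X_0,\ldots,X_{\tau-1}$. Until it meets $\{X_0,\ldots,X_\tau\}$, the path of a site $z$ is distributed like the walk $z+S'$. If it does meet this set, then $z$ is a source of $X_\tau$. So the conditional probability that $z$ is a source is at least the conditional probability that $z\in R-R'$. Since $10t(u-1)<ht$ we have $R-R'\subseteq I$, and hence $\E Z\ge\E|R-R'|$.

Let $H$ count the solutions of $X_{\tau-i}-X_{\tau-i'}=S'_j-S'_{j'}$ with $0\le i,i',j,j'<u$. The two sides of a solution have the same sign, so by Lemma \ref{lemm:walk} each pair $(i,j)$ contributes at most $2G$ to $\E H$. The Cauchy--Schwarz inequality gives $|R-R'|\ge u^4/H$. By convexity,
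\[
\E Z\ge\frac{u^4}{\E H}\ge\frac{u^2}{2G}\ge\frac{h^2}{200G}.
\]

(b) Suppose that we have exposed, one after another, the triples of a set $\Gamma$ of sites that includes $X_0,\ldots,X_{\tau-1}$. Put $\Gamma'=(\Gamma\cup\{X_\tau\})\cap I$. The path of a source in $I$ first enters $\Gamma'$ at some site $y$, after some number $b<h$ of jumps. Fix $y$ and $b$. Each of the $q^{3b}$ sequences of $b$ triples determines the $b$ preceding sites, by going backwards from $y$. If none of these sites is in $\Gamma$, they carry this sequence with probability $q^{-3b}$. So each pair $(y,b)$ accounts for at most one source on average, and the conditional expectation of $Z$ is at most $h|\Gamma'|$.

Any path has at most $h$ sites in $I$. Exposing only the path of $0$ therefore gives $\E Z\le h^2$. Now fix $v\in[0,ht)$ and expose in addition the part of the path of $X_\tau-v$ to the left of $X_\tau$. This decides whether $X_\tau-v$ is a source, and the conditional expectation of $Z$ is at most $2h^2$. Summing over $v$ gives $\E Z^2\le2h^2\,\E Z\le2h^4$.

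(c) Such a path shares exactly its last $i$ jumps with the path of $0$, for some $i\in\{0,\ldots,b\}$. The sites $X_{\tau-i},\ldots,X_{\tau-1}$ carry the prescribed triples with probability $q^{-3i}$. Given the triples of $X_0,\ldots,X_{\tau-1}$, the other $b-i$ sites are determined. They must lie off the path of $0$, and then they carry the prescribed triples with probability $q^{-3(b-i)}$. Summing over $i$ gives the bound. $\Box$

\medskip
We can now define the candidates for $\cM$. From here on $k$ ranges only over the sizes with $n_k\ge1$. Put
\[
\omega_k=n_kq^{-k},\qquad h_k=\lceil k/30\rceil,\qquad \ell_k=k-3(h_k-1)>0.9k.
\]
Let $V_k$ be the set of all $v\in[0,h_kt)$ that are sums of possible jump lengths, including the empty sum. Such a sum has fewer than $h_k$ terms, so $|V_k|\le\min(h_kt,\,2\cdot2^{k/10})$. Let $\sigma_k$ be the smallest multiple of $q^{-\ell_k}$ that is at least $5\omega_k/h_k$. Then
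\[
|V_k|\,\sigma_k\le5t\omega_k+2q^{-0.8k}.
\]
By \eqref{eq:rate} we have $q^{-k}\le\omega_k\le\frac1{100}$, so that $\sum_k2q^{-0.8k}\le2\cdot100^{-0.8}/(1-2^{-0.8})<\frac18$. Using \eqref{eq:rate} again we get
\begin{equation}\label{eq:kraft}
\sum_k|V_k|\,\sigma_k<1\qquad\text{and}\qquad\sum_kk\,|V_k|\,\sigma_k=O(1).
\end{equation}

To each pair $(k,v)$ with $v\in V_k$ we assign $\sigma_kq^{\ell_k}$ \emph{codewords} of length $\ell_k$, such that all codewords are distinct and none is a prefix of another. By \eqref{eq:kraft} this can be done greedily, in order of increasing length and always taking the lexicographically first available word. The words of $A^t$ that begin with a codeword then form an initial segment in the lexicographic order. The \emph{label} of a site $y$ is the word formed by the tags of $y,y+1,\ldots,y+t-1$. We say that $y$ has \emph{type} $(k,v)$ if its label begins with a codeword assigned to $(k,v)$. This has probability $\sigma_k$, and a site has at most one type.

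A \emph{$k$-marker} is a pattern that prescribes the following, for some $v\in V_k$ and $b\ge0$:
\begin{itemize}
\item the triples of the $b$ sites before $0$ on a path that leads from $-v$ to $0$ in $b$ jumps;
\item the first $k-3b$ letters of the label of $0$, in such a way that $0$ has type $(k,v)$.
\end{itemize}
Here $b<h_k$, so $k-3b\ge\ell_k$. A $k$-marker has size $k$ and span at most $8t^2$. We say that it \emph{ends at} the site $y$ if it occurs at position $4y$. The type of $y$ determines $k$ and $v$, so at most one marker ends at any site.

The total weight of the $k$-markers is $\sigma_k\sum_{v\in V_k}\Pr(-v\text{ is a source of }0)$. This equals $\sigma_k$ times the expected number of $r\ge0$ with $S_r<h_kt$, and so it lies between $\sigma_kh_k/5$ and $\sigma_kh_k$. In particular it is at least $\omega_k$, which means that there are at least $n_k$ $k$-markers. We form $\cM$ by choosing $n_k$ of them uniformly at random, independently for different $k$ and independently of $x$. A given $k$-marker is chosen with a probability $\theta_k$ that satisfies
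\begin{equation}\label{eq:theta}
\omega_k/h_k\le\theta_k\sigma_k\le5\omega_k/h_k .
\end{equation}
Let $N$ be the number of $\tau\in[t,2t)$ such that a member of $\cM$ ends at $X_\tau$.

\begin{lemm}\label{lemm:hit}
There is a constant $c>0$ such that $\Pr(N>0)\ge c$.
\end{lemm}

\pf{Proof:}
In this proof $\tau$ and $\tau'$ range over $[t,2t)$. Let $Z_{\tau,k}$ be the variable of Lemma \ref{lemm:sources} for $h=h_k$. Condition for the moment on all triples. Since every jump has length at least $t$, the labels of the sites $X_\tau$ are independent and uniform. Some $k$-marker ends at $X_\tau$ with conditional probability $\sigma_kZ_{\tau,k}$. Therefore $\E N=\E Y$, where
\[
Y=\sum_\tau\sum_k\theta_k\sigma_kZ_{\tau,k}.
\]
By \eqref{eq:rate}, \eqref{eq:theta}, Lemma \ref{lemm:sources} and the triangle inequality in $L^2$,
\[
\E Y\ge\frac t{200G}\sum_k\omega_kh_k\ge\frac1{200^2\cdot30\,G},
\qquad
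\sqrt{\E Y^2}\le5\sqrt2\;t\sum_k\omega_kh_k\le\frac1{10}.
\]

Write $\E N^2$ as a sum over ordered pairs $(\tau,P)$, $(\tau',P')$ of the probability that the markers $P$ and $P'$ belong to $\cM$ and end at $X_\tau$ and $X_{\tau'}$, respectively. The terms with $\tau=\tau'$ contribute $\E N$. Two distinct markers of sizes $k$ and $k'$ are both chosen with probability at most $\theta_k\theta_{k'}$. By the independence of the labels, the terms with $\tau\ne\tau'$ and $P\ne P'$ thus contribute at most $\E Y^2$.

For the remaining terms fix a $k$-marker $P$ with $b$ jumps, fix $\tau$, and condition on $P$ ending at $X_\tau$. This event depends only on the label of $X_\tau$ and on the triples to the left of $X_\tau$. Let $\tau'>\tau$. The label of $X_{\tau'}$ agrees with $P$ with probability $q^{-(k-3b)}\le q^{-\ell_k}$. If $\tau'-\tau\ge h_k$, then an occurrence of $P$ ending at $X_{\tau'}$ uses only sites to the right of $X_\tau$. In this case Lemma \ref{lemm:sources}(c), applied to the path of $X_\tau$, shows that $P$ ends at $X_{\tau'}$ with probability at most $h_kq^{-k}$. Hence the expected number of $\tau'>\tau$ for which $P$ ends at $X_{\tau'}$ is at most
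\[
h_kq^{-\ell_k}+t\,h_kq^{-k}\le k\,2^{-0.9k}+tk\omega_k\le2 .
\]
So the terms with $\tau\ne\tau'$ and $P=P'$ contribute at most $4\,\E N$.

Altogether $\E N^2\le5\,\E Y+\E Y^2\le1$. The lemma follows from $\Pr(N>0)\ge(\E N)^2/\E N^2$. $\Box$

\medskip
Fix a choice of $\cM$ for which $\Pr(N>0)\ge c$, where now only $x$ is random. The search proceeds as follows. It follows the path of $0$ up to $X_{2t-1}$. For each $\tau\in[t,2t)$ it reads the label of $X_\tau$ letter by letter, until it knows the type of $X_\tau$ or knows that there is none. If the type is $(k,v)$, it reads the first $k$ letters of this label and follows the path of $X_\tau-v$ until it reaches or passes $X_\tau$. If $N>0$, the letters read contain an occurrence of a member of $\cM$. All sites involved lie in $[0,10t^2)$, so all positions read lie in $[0,40t^2)$.

We bound the expected number of letters read. The path of $0$ costs at most $6t$ letters. A site of type $(k,v)$ costs at most $k+3h_k\le4k$ letters. At a site without a type, the search reads more than $i$ letters only if the first $i$ letters can be extended both to a label with a type and to a label without one. The labels with a type form an initial segment, so at most one word of length $i$ has this property. By \eqref{eq:kraft}, the expected total is at most
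\[
6t+t\Big(\sum_{i\ge0}q^{-i}+\sum_k4k\,|V_k|\,\sigma_k\Big)=O(t).
\]
By Markov's inequality we can stop the search after $O(t)$ letters and still find a member of $\cM$ with probability at least $c/2$.

The letters read in one run of the stopped search form a pattern, whose weight is the probability of this run. Let $\cF_0$ consist of those of these patterns that contain no translate of a member of $\cM$. Then $\|\cF_0\|\le1-c/2$. On a sequence avoiding $\cM$ the search reads a member of $\cF_0$, so $\cF_0$ completes $\cM$.

Finally, choose a constant $r$ with $(1-c/2)^r\le\frac18$, and let $\cF$ consist of all ways to place $r$ members of $\cF_0$ in consecutive intervals of length $40t^2$. Then $\cF$ completes $\cM$ and has weight at most $\frac18$. Its members have size $O(t)$ and domain in $[0,40rt^2)$. After translating the members of $\cM$ into the same interval, the two families have all the properties stated in Lemma \ref{lemm:key}. $\Box$

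\begin{thebibliography}{99}

\bibitem{ABT} N.~Aubrun, S.~Barbieri and S.~Thomass\'e, Realization of aperiodic subshifts and uniform densities in groups, \emph{Groups Geom. Dyn.} 13 (2019), 107--129.

\bibitem{BSW} I.~Benjamini, O.~Schramm and D.~B.~Wilson, Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read, \emph{Proc. STOC 2005}.

\bibitem{Berg} R.~Berger, The undecidability of the domino problem, \emph{Mem. Amer. Math. Soc.} 66 (1966).

\bibitem{Bern} A.~Bernshteyn, Building large free subshifts using the Local Lemma, \emph{Groups Geom. Dyn.} 13 (2019), 1417--1436.

\bibitem{BS} F.~Blanchet-Sadri, N.~C.~Brownstein, A.~Kalcic, J.~Palumbo and T.~Weyand, Unavoidable sets of partial words, \emph{Theory Comput. Syst.} 45 (2009), 381--406.

\bibitem{BDG} E.~Boyle, I.~Dinur, N.~Gilboa, Y.~Ishai, N.~Keller and O.~Klein, Locality-preserving hashing for shifts with connections to cryptography, \emph{Proc. ITCS 2022}.

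\bibitem{DKK} I.~Dinur, N.~Keller and O.~Klein, An optimal distributed discrete log protocol with applications to homomorphic secret sharing, \emph{Proc. CRYPTO 2018}.

\bibitem{Geb} H.~Gebauer, Unsatisfiable CNF-formulas, arXiv preprint, 2008.

\bibitem{GST} H.~Gebauer, T.~Szab\'o and G.~Tardos, The Local Lemma is asymptotically tight for SAT, \emph{J. ACM} 63 (2016); arXiv:1006.0744.

\bibitem{HS} S.~Hoory and S.~Szeider, Families of unsatisfiable $k$-CNF formulas with few occurrences per variable, arXiv:math/0411167.

\bibitem{KST} J.~Kratochv\'{\i}l, P.~Savick\'y and Z.~Tuza, One more occurrence of variables makes satisfiability jump from trivial to NP-complete, \emph{SIAM J. Comput.} 22 (1993), 203--210.

\bibitem{Mil} J.~S.~Miller, Two notes on subshifts, \emph{Proc. Amer. Math. Soc.} 140 (2012), 1617--1622.

\bibitem{Myk} J.~Mykkeltveit, A proof of Golomb's conjecture for the de Bruijn graph, \emph{J. Combin. Theory Ser. B} 13 (1972), 40--45.

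\bibitem{Pol} J.~M.~Pollard, Monte Carlo methods for index computation (mod $p$), \emph{Math. Comp.} 32 (1978), 918--924.

\bibitem{Ros} M.~Rosenfeld, Finding lower bounds on the growth and entropy of subshifts over countable groups, arXiv preprint, 2022.

\bibitem{Sch} M.~P.~Sch\"utzenberger, On the synchronizing properties of certain prefix codes, \emph{Information and Control} 7 (1964), 23--36.

\end{thebibliography}

\end{document}
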